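# NetThin: Edge Privacy at the Price of Edge Thinning in Sparse, Well-Conditioned Low-Rank Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private release of a whole network is often considered much less useful than a private estimator built for one task. We show that one release can serve all tasks, at the cost of a known reduction in edge density. We consider independent-edge networks on $n$ nodes whose mean matrix $\Omega$ has fixed rank, entries of order $d/n$ and nonzero eigenvalues of order $d$. We assume that $d=o(n^{1/3})$, that $\varepsilon\le1$, and that $\varepsilon d$ exceeds a large multiple of $\log n$. Put
$$w=\frac{\log n}{\varepsilon^2d\,\log(2+\varepsilon^2d/\log n)}.$$
Under the degree-corrected stochastic blockmodel, we construct an $\varepsilon$-edge-differentially private network whose entire law is within $o(1)$ in total variation of the model with mean $s\Omega$, where $s=1/(1+Cw)$. Conversely, if $\varepsilon^2d\le n^{1/11}$, no $(\varepsilon,1/n)$-private mechanism attains $s=1/(1+cw)$. For the full low-rank class, which includes mixed-membership and random dot product models, we attain $s=c/(1+w)$, which is optimal up to a constant factor. Non-private estimators, tests and confidence sets can therefore be applied to the release unchanged, with their guarantees at degree $sd$. Both mechanisms run in polynomial time when $\delta=1/n$ is allowed.

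## 1 Introduction

Let $A\in\{0,1\}^{n\times n}$ be an undirected network with independent edges, mean matrix $\Omega$ and degree scale $d$. Analysts use $A$ to recover communities, estimate latent positions, test goodness of fit and report uncertainty. When the edges are sensitive, these analyses must share one privacy budget, and each needs a new distribution theory that accounts for the added noise.

Releasing one private network would remove the first difficulty. Wang and Shen (2026) argue that this route is statistically inefficient for sparse networks. They instead privatize a single spectral embedding. Their estimator, NetPTR, misclusters a fraction of nodes of order at most
$$\frac1d+\frac{\log(1/\delta)}{\varepsilon^2d^2}.\tag{1}$$
The first term is the non-private rate. At $\delta=1/n$, the whole bound is the non-private rate for a network of degree $sd$, where $s\asymp\min(1,\varepsilon^2d/\log n)$. For this one task, privacy acts as if each edge had been kept with probability $s$.

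We ask whether this holds for all tasks at once. *Can an edge-private mechanism output a network that has the law of a genuine network with mean $s\Omega$, and how large can $s$ be?* We require closeness in total variation for the whole network. Thus even a tester who knows $\Omega$ must be unable to tell that the release is synthetic.

The obvious constructions fail. Deleting edges at random is not private, because every surviving edge is real. Sampling from a fitted model adds a second layer of randomness, which inflates the variance of every degree. With order $n$ parameters, a very small distortion at each node is detectable in aggregate.

### 1.1 Our Contributions

All results assume a fixed rank, comparable edge probabilities, nonzero eigenvalues of order $d$, $d=o(n^{1/3})$, and $C\log n/d\le\varepsilon\le1$. The degree scale $d$ is public.

First, we propose NetThin for the degree-corrected stochastic blockmodel (DCSBM). It attains $s=1/(1+Cw)$; see Theorem 2. In particular, $s\to1$ whenever $\varepsilon^2d/\log n\to\infty$. The main tool is a purely private version of binomial thinning. It has exponential tails, yet it matches many moments of the binomial law.

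Second, we prove a matching lower bound for all $(\varepsilon,\delta)$-private mechanisms when $\delta\le1/n$ and $\varepsilon^2d\le n^{1/11}$; see Theorem 3. For $2\log n\le\varepsilon^2d\le n^{1/11}$, the number of edges per node that must be given up is therefore of order
$$\frac{\log n}{\varepsilon^2\log(\varepsilon^2d/\log n)}.$$
For constant $\varepsilon$, this is of order $\log n/\log\log n$ at degree $\log^2n$. It is bounded when the degree is a small power of $n$.

Third, we treat general low-rank networks, where degrees and block counts no longer summarize the data. We attain $s\asymp\min(1,\varepsilon^2d/\log n)$, which is optimal up to a constant factor; see Theorem 4. The mechanism uses private counts to toss coins with the correct *unknown* edge probabilities, so no estimate of a latent position is plugged in.

### 1.2 Related Literature

Task-specific methods for edge-private community detection include Mohamed et al. (2022), Chen et al. (2023), Cohen-Addad et al. (2026), Wang and Shen (2026), and Chen, Sridharan and Steurer (2026). Label recovery is only a preliminary step for us, and we claim no novelty for it. Our pilot estimator follows the convex projection idea of Chen et al. (2023).

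Among network releases, the consistency theory for edge flipping requires degrees of at least order $\sqrt n$ at constant $\varepsilon$ (Hehir et al., 2022). Recent worst-case releases approximate cuts or spectra (Eliáš et al., 2026; Fan et al., 2026; Liu and Meng, 2026). They need no model, but they do not reproduce sampling distributions. Karwa and Slavković (2016) use noisy degrees for inference and synthesis in the $\beta$-model. PrivGraph (Yuan et al., 2023) combines private communities, noisy degrees and random rewiring, which is also the outline of our Algorithm 1. Neither work gives a total variation guarantee for the released network. Awan and Cai (2020) discuss the failure of fitted-model sampling in fixed dimension.

*Private Sampling.* Our criterion comes from private sampling of independent records (Raskhodnikova et al., 2021; Ghazi et al., 2023). Cheu and Nayak (2024) obtain $m$ jointly accurate samples on $k$ symbols from $O(mk\varepsilon^{-2}\log(1/\delta))$ inputs. Zare Moayedi et al. (2026) give near-optimal bounds for Gaussian data. The privacy provided by subsampling a large count is also known (Cormode and Bharadwaj, 2022). We combine that idea with moment matching, which is familiar from the theory of Poisson mixtures (Wu and Yang, 2016). Section 5 uses the Bernoulli factory of Nacu and Peres (2005).

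### 1.3 Organization and Notations

Section 2 sets up the problem, and Section 3 constructs NetThin. Section 4 gives the upper and lower bounds under the DCSBM. Section 5 treats low-rank networks. All proofs are in the supplementary material below.

We write $\|M\|$, $\|M\|_F$ and $\|M\|_*$ for the spectral, Frobenius and nuclear norms, and $\sigma_k(M)$ for the $k$th singular value. Total variation distance is denoted by $\mathrm{TV}$. Unnumbered constants $c,C>0$ depend only on the model constants $K$ and $C_0$, and may differ between occurrences. "With high probability" means with probability $1-o(1)$, uniformly over the model class.

## 2 Network Models and Private Simulation

### 2.1 Network Models

Let $\mathbb P_\Omega$ be the law of the simple graph with independent edges $A_{ij}\sim\mathrm{Bernoulli}(\Omega_{ij})$, $i<j$. Fix an integer $K\ge1$ and a constant $C_0\ge8K$. Define the low-rank class
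$$\mathcal R=\Big\{\Omega=\Omega^\top:\ \operatorname{rank}\Omega=K,\quad \frac{d}{C_0n}\le\Omega_{ij}\le\frac{C_0d}{n},\quad \sigma_K(\Omega)\ge\frac d{C_0}\Big\}.$$
Negative eigenvalues are allowed. The DCSBM class (Karrer and Newman, 2011) is
$$\mathcal D=\big\{\Omega\in\mathcal R:\ \Omega_{ij}=\theta_i\theta_jP_{\ell(i)\ell(j)}\ \text{for some }\theta_i>0,\ \ell\in[K]^n,\ P\in\mathbb R^{K\times K}\big\}.$$
For a suitable $C_0$, it contains the regular DCSBMs of Wang and Shen (2026) whose block probabilities $P_{ab}$ are bounded away from zero. Mechanisms know $K$, $C_0$ and $d$.

### 2.2 Private Simulation Framework

A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-edge-DP if
$$P(\mathcal A(A)\in E)\le e^\varepsilon P(\mathcal A(A')\in E)+\delta$$
for all events $E$ and all graphs $A,A'$ that differ in one edge. Write $\mathcal A\mathbb P_\Omega$ for the law of $\mathcal A(A)$ when $A\sim\mathbb P_\Omega$.

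**Definition 1.** A mechanism *simulates a class at retention $s\in(0,1]$* if $\mathrm{TV}(\mathcal A\mathbb P_\Omega,\mathbb P_{s\Omega})\to0$ uniformly over the class.

If retention $s$ is attainable, so is every smaller retention, by thinning the output. Our upper bounds use the following assumption, where $C_*=C_*(K,C_0)$ is sufficiently large.

**Assumption 1.** We have $d=o(n^{1/3})$ and $0<\varepsilon\le1$. Either $\delta=0$ and $\varepsilon d\ge C_*\log n$, or $0<\delta\le1/n$ and $\varepsilon d\ge C_*\log(1/\delta)$.

The rate in our results is
$$w=\frac1{x\log(2+x)},\qquad x=\frac{\varepsilon^2d}{\log n}.$$
Under Assumption 1 and for large $n$,
$$\frac1d\le\frac1{\varepsilon^2d}\le w\le\frac2{C_*\varepsilon}.\tag{2}$$
In statements about running time, we ignore numerical precision in arithmetic, sampling and convex optimization.

## 3 Edge-Private Network Simulation

### 3.1 Private Thinning of One Count

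Binomial thinning turns $\mathrm{Poi}(\mu)$ into $\mathrm{Poi}(s\mu)$ without knowledge of $\mu$, but its tails are too light for pure privacy. The next proposition repairs the tails and barely changes the output law.

**Proposition 1.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon\le s<1$ and $\mu_0>0$, and suppose that*
$$r=\lfloor c_0\varepsilon^2\mu_0(1-s)/s\rfloor\ge1.$$
*Then there is a Markov kernel $Q$ on the nonnegative integers such that:*

1. *$e^{-\varepsilon}\le Q(y+1,z)/Q(y,z)\le e^\varepsilon$ for all $y,z$.*
2. *If $\mu\ge\mu_0$, $Y\sim\mathrm{Poi}(\mu)$ and $Z\sim Q(Y,\cdot)$, then*
$$\mathrm{TV}\big(\mathrm{law}(Z),\mathrm{Poi}(s\mu)\big)\le\Big(\frac{1-s}{e}\Big)^r+3e^{-\mu_0/16}.$$

*One can sample from $Q(y,\cdot)$ in expected time polynomial in $y+\mu_0$.*

From now on, $Q$ denotes this kernel with privacy parameter $\varepsilon/10$ and with
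$$\mu_0=4^{-K-2}C_0^{-5}d,\qquad s=s_0:=\frac1{1+C_1w}.$$
We take $C_*\ge2C_1$, so that $s_0\ge\varepsilon/2$ by (2).

**Corollary 1.** *For a sufficiently large constant $C_1$, under Assumption 1 and for large $n$, this kernel is well defined and its error in Proposition 1 is at most $n^{-2}$.*

### 3.2 Private Spectral Marks

Let $U\in\mathbb R^{n\times K}$ be an orthonormal basis of the range of $\Omega$. For $V\in\{\pm1\}^{n\times K}$, we call the $j$th row $v_j$ the *mark* of node $j$. We call $V$ *good* if $\sigma_K(U^\top V)\ge\sqrt n/(4C_0^2)$ and each of the $2^K$ possible marks occurs at least $4^{-K}n/2$ times.

**Proposition 2.** *Under Assumption 1, there is an $(\varepsilon/4,\delta)$-edge-DP algorithm that, given a graph with law $\mathbb P_{\Omega/2}$ for $\Omega\in\mathcal R$, returns a good $V$ with high probability.*

**Proposition 3.** *Under Assumption 1, there is an $(\varepsilon/2,\delta)$-edge-DP algorithm that, given $A\sim\mathbb P_\Omega$ for $\Omega\in\mathcal D$, returns $\ell$ up to a permutation with high probability.*

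Both algorithms run in polynomial time when $\delta>0$. When $\delta=0$, Proposition 2 uses the exponential mechanism and takes exponential time. No other step uses $\delta$.

### 3.3 NetThin for the DCSBM

NetThin cuts each edge into two stubs, privately thins the stub counts, and pairs the new stubs at random. Put $\xi=n^{-2/5}$ and $k_{ab}=1+1\{a=b\}$. To *collapse* a multigraph means to discard its directions, multiplicities and loops.

**Algorithm 1 (NetThin).**

1. Compute private labels by Proposition 3.
2. For $a\le b$, let $m_{ab}$ be the number of edges between communities $a$ and $b$. Draw $\tilde m_{ab}\sim Q(m_{ab},\cdot)$ and $T_{ab}\sim\mathrm{Bin}(\tilde m_{ab},1-2\xi)$. Extend these arrays symmetrically.
3. For each ordered pair $(a,b)$, let $L_{ab}$ list each node of community $a$ once for each of its neighbors in community $b$. Shuffle the list and draw $N_{ab}\sim\mathrm{Poi}\big((1-\xi)k_{ab}\tilde m_{ab}/s_0\big)$. Let $Y_{ib}$ count the occurrences of $i$ among the first $\min(N_{ab},|L_{ab}|)$ entries.
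4. Draw $Z_{ib}\sim Q(Y_{ib},\cdot)$ independently. Let $\tilde L_{ab}$ be a shuffled list containing each node $i$ of community $a$ exactly $Z_{ib}$ times.
5. For $a<b$, pair the first $T_{ab}$ entries of $\tilde L_{ab}$ with those of $\tilde L_{ba}$. For $a=b$, pair the first $2T_{aa}$ entries of $\tilde L_{aa}$ consecutively.
6. Output the collapsed graph. If a list in Step 5 is too short, output the empty graph.

**Theorem 1.** *With parameters as in Assumption 1, Algorithm 1 is $(\varepsilon,\delta)$-edge-DP on all input graphs.*

## 4 Rate Optimality of NetThin under the DCSBM

### 4.1 Upper Bound and Downstream Inference

**Theorem 2.** *Under Assumption 1, Algorithm 1 simulates $\mathcal D$ at retention $s=(1-2\xi)s_0$. For large $n$,*
$$s\ge\frac1{1+2C_1w}.$$

Post-processing preserves privacy and cannot increase total variation. This gives the following transfer principle.

**Corollary 2.** *In the setting of Theorem 2, let $\tilde A$ be the release. Every randomized procedure $\phi(\tilde A)$ is $(\varepsilon,\delta)$-edge-DP, and*
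$$\sup_{\Omega\in\mathcal D}\ \sup_{\phi,E}\ \big|P(\phi(\tilde A)\in E)-\mathbb P_{s\Omega}(\phi(A)\in E)\big|\to0.$$

The event $E$ may depend on $\Omega$. Thus the corollary covers error bounds, coverage probabilities, and the level and power of tests within the class. It also covers any adaptive sequence of analyses. The matrix $s\Omega$ has the same labels and eigenvectors as $\Omega$, and $s$ is known. Finally,
$$\frac1{sd}\le C\Big(\frac1d+\frac{\log n}{\varepsilon^2d^2}\Big).$$
Hence any non-private high-probability error bound of order $1/d$ becomes a private bound of the form (1) with $\delta=1/n$.

### 4.2 Lower Bound

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for large $n$. Suppose that*
$$d\le n^{1/3},\qquad \frac{\log n}{d}\le\varepsilon\le1,\qquad \varepsilon^2d\le n^{1/11},\qquad \delta\le\frac1n.$$
*Then for every $s\in[1/(1+cw),1]$ and every $(\varepsilon,\delta)$-edge-DP mechanism $\mathcal A$,*
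$$\sup_{\Omega\in\mathcal D}\mathrm{TV}(\mathcal A\mathbb P_\Omega,\mathbb P_{s\Omega})\ge0.9.$$

The proof studies the error made when input degrees are predicted from output degrees. Under true thinning, these errors have nearly Gaussian tails. Under any private mechanism, their tails are at least exponential. A tester never sees the input degrees, but we show that knowing $\Omega$ is enough to estimate a high moment of the errors.

In their common range, Theorems 2 and 3 show that the optimal loss ratio $(1-s)/s$ is of order $w$. This order is the same for $\delta=0$ and $\delta=1/n$. The lower bound concerns simulation of the whole law, so a private estimator for one particular task may lose less.

## 5 Edge-Private Simulation of Low-Rank Networks

### 5.1 LR-NetThin

For $\Omega\in\mathcal R$, put $\pi=\Omega/\sum_{ij}\Omega_{ij}$ and let $(I,J)\sim\pi$. Given a good $V$, define
$$\rho_i=P(I=i),\qquad u_i=E[v_J\mid I=i],\qquad M=E[v_Iv_J^\top]=V^\top\pi V.$$
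Since $\pi$ has rank $K$ and $U^\top V$ is invertible, the Nyström identity $\pi=\pi VM^{-1}V^\top\pi$ holds. Equivalently,
$$\pi_{ij}=\rho_i\rho_j\,u_i^\top M^{-1}u_j.\tag{3}$$
Thus $\pi$ is determined by the law of the *token* $(I,v_J)$. A token takes only $2^Kn$ values, so token counts are large enough to be thinned privately. We then sample from (3) by rejection, using the following result.

**Doubling factory** (Nacu and Peres, 2005, Theorem 1). *For every $\eta>0$, there is a procedure that turns independent tosses of a coin with unknown bias $q\in[0,1/2-\eta]$ into one toss with bias $2q$. The number of tosses used has exponential tails, uniformly in $q$.*

Below, $L$ is a large constant and $\tau$ is a small constant.

**Algorithm 2 (LR-NetThin).**

1. Independently assign each edge $\{i,j\}$ to a pilot graph, to the arc $i\to j$, or to the arc $j\to i$, with probabilities $1/2,1/4,1/4$. Compute $V$ from the pilot graph by Proposition 2.
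2. For $a\in\{\pm1\}^K$, let $Y_{ia}$ count the arcs $i\to j$ with $v_j=a$. Draw $Z_{ia}\sim Q(Y_{ia},\cdot)$ and create $Z_{ia}$ tokens $(i,a)$. Put each token in one of five piles uniformly at random, and shuffle the piles.
3. Let $\hat M$ be the average of $v_ia^\top$ over the tokens $(i,a)$ of pile 1, and put $\Gamma=\hat M^{-1}$. Draw $T\sim\mathrm{Bin}(|\text{pile 2}|,\tau)$.
4. Repeat until $T$ arcs have been accepted:
   - Propose $(i,j)$, using the nodes of two fresh tokens from pile 3.
   - Run the doubling factory, and accept the arc if it returns tails. To make each toss it requests, take fresh tokens $(i,a)$ and $(j,a')$ from pile 4 and a fresh token $(k,b)$ from pile 5. Clip
   $$X=a^\top(2\Gamma-\Gamma v_kb^\top\Gamma)a'$$
   to $[-L/2,L/2]$, and toss heads with probability $1/2-X/L$.
5. Output the collapsed graph. Output the empty graph if $\hat M$ is undefined or singular, or if a required token is unavailable.

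### 5.2 Optimality under the Low-Rank Model

**Theorem 4.** *There are constants $L,\tau>0$ such that, under Assumption 1, Algorithm 2 is $(\varepsilon,\delta)$-edge-DP on all graphs and simulates $\mathcal R$ at retention*
$$s=\frac{\tau s_0}{10}\asymp\frac1{1+w}\asymp\min\Big(1,\frac{\varepsilon^2d}{\log n}\Big).$$
*It can be implemented in polynomial time when $\delta>0$.*

Corollary 2 therefore holds over $\mathcal R$ with this $s$. The order of $s$ is optimal. If $\varepsilon^2d\le n^{1/11}$, this follows from Theorem 3 and $\mathcal D\subset\mathcal R$. Otherwise $s$ is already of constant order. We do not know whether $s\to1$ is possible over all of $\mathcal R$, and our results do not cover degrees of order $n^{1/3}$ or larger.

## SUPPLEMENTARY MATERIAL

We use composition, group privacy, and the Laplace, Gaussian and exponential mechanisms in their standard forms (Dwork and Roth, 2014).

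### S1 Proofs of Proposition 1 and Corollary 1

For functions on $\mathbb Z$, put $\nabla f(z)=f(z)-f(z-1)$ and $\Delta f(z)=f(z+1)-2f(z)+f(z-1)$. Let $B=B_y$ be the mass function of $\mathrm{Bin}(y,s)$, and let $\sigma^2=ys(1-s)$. For $0<h\le1/20$, define the mass functions
$$g(z)=\tanh(h/2)e^{-h|z|},\qquad G=B*g.$$

**Lemma S1.** *There is an absolute constant $C_2\ge3$ with the following property. If $D_j$ is a product of $j\ge1$ forward or backward differences and $h^2\sigma^2\ge\max(j,4)$, then, pointwise,*
$$|D_jB|\le(C_2h)^j\big(B+e^{-h^2\sigma^2/2}G\big).$$

*Proof.* All constants in this proof are absolute. For $|t|\le1$, put $\Lambda(t)=y\log(1-s+se^t)$. The tilted law $B^{(t)}(z)=e^{tz-\Lambda(t)}B(z)$ is binomial, with mean $\Lambda'(t)$ and variance $\Lambda''(t)\in[\sigma^2/e,e\sigma^2]$. Its characteristic function has modulus at most $e^{-c\sigma^2\varphi^2}$ for $|\varphi|\le\pi$.

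Each difference multiplies the generating function at $\zeta=e^{t+\mathrm i\varphi}$ by $1-\zeta$ or $\zeta^{-1}-1$. Both have modulus at most $e(|t|+|\varphi|)$. For $|t|\le20h$, Cauchy's formula and $\sqrt j/\sigma\le h$ give
$$|D_jB(z)|\le e^{\Lambda(t)-tz}\int_{-\pi}^{\pi}e^j(|t|+|\varphi|)^je^{-c\sigma^2\varphi^2}\frac{d\varphi}{2\pi}\le\frac{(Ch)^j}{\sigma}e^{\Lambda(t)-tz}.\tag{4}$$

Suppose first that the integer $z$ equals $\Lambda'(t)$ for some $|t|\le20h$. An integer mean of a binomial law is also its mode. Chebyshev's inequality therefore gives $B^{(t)}(z)\ge c/\sigma$, and (4) is at most $(Ch)^jB(z)$.

Otherwise $|z-ys|\ge20h\sigma^2/e\ge7h\sigma^2$. For $t=2h\operatorname{sign}(z-ys)$,
$$\Lambda(t)-tz\le2eh^2\sigma^2-2h|z-ys|\le-h|z-ys|-h^2\sigma^2.$$
Jensen's inequality gives $G(z)\ge(h/3)e^{-h|z-ys|-h\sigma}$. Since $h\sigma\ge2$, (4) is at most $(Ch)^je^{-h^2\sigma^2/2}G(z)$. ∎

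**Construction.** Set
$$h=\frac{\varepsilon}{8C_2s},\qquad C_3=4\log(2C_2),\qquad c_0=\frac1{128C_2^2C_3},\qquad\omega=(2C_2)^{-2r}.$$
Then $h\le1/24$ and $r=\lfloor h^2\mu_0s(1-s)/(2C_3)\rfloor$. Let $\mathsf T=\Delta/(2\cosh h-2)$; the denominator is at least $h^2$. A direct calculation gives $\mathsf Tg=g-1_{\{0\}}$, and hence $\mathsf TG=G-B$. Define
$$q_y=B+\omega\mathsf T^rG=B+\omega G-\omega\sum_{j=0}^{r-1}\mathsf T^jB.$$
This signed measure has total mass one.

**Positivity and privacy.** Let $y\ge y_0:=\lceil\mu_0/2\rceil$. Then $h^2\sigma^2\ge C_3r$, so $e^{-h^2\sigma^2/2}\le\omega$ and Lemma S1 applies for $j\le2r$. Put $F=B+\omega G$. We obtain
$$|q_y-F|\le\omega\sum_{j<r}C_2^{2j}F\le F/4.$$
In particular, $q_y$ is positive. Since $|\nabla G|\le2hG$, we also have
$$|\nabla q_y|\le(C_2+2+C_2/4)hF\le4C_2h\,q_y.$$
The identity $B_{y+1}-B_y=-s\nabla B_y$ implies $q_{y+1}-q_y=-s\nabla q_y$. Hence $|q_{y+1}/q_y-1|\le\varepsilon/2$.

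Let $Q(y,\cdot)$ be the law of the positive part of a draw from $q_{\max(y,y_0)}$. Part 1 follows. Rejection sampling from $F/(1+\omega)$ implements the kernel.

**Accuracy.** Let $p_\lambda$ be the mass function of $\mathrm{Poi}(\lambda)$. By the thinning identity,
$$\sum_{y\ge0}p_\mu(y)q_y=p_{s\mu}+\omega\,\mathsf T^r(p_{s\mu}*g).$$
The Charlier polynomial $\nabla^kp_\lambda/p_\lambda$ has second moment $k!/\lambda^k$ under $p_\lambda$. By Cauchy–Schwarz, the last term has $\ell_1$ norm at most
$$\omega\Big(\frac{2r}{h^2s\mu}\Big)^r\le\Big(\frac{1-s}e\Big)^r.$$
It remains to replace $q_y$ by $q_{y_0}$ for $y<y_0$. This event has probability at most $e^{-\mu_0/8}$. For every $y$,
$$\|q_y\|_1\le1+\omega(4/h^2)^r\le1+h^{-2r}\le1+e^{\mu_0/16},$$
because $r\le h^2\mu_0/(8C_3)$ and $h^2\log h^{-2}\le1/e$. The replacement thus costs at most $3e^{-\mu_0/16}$. Taking positive parts cannot increase the distance. ∎

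**Proof of Corollary 1.** We use two elementary relations, valid for $k\ge1$ and $v>0$:
$$1+\log(1+1/w)\asymp\log(2+x),\qquad 1+\log(1+kv)\le(1+\log k)\big(1+\log(1+v)\big).\tag{5}$$
Since $(1-s_0)/s_0=C_1w$, we have $r=\lfloor cC_1\log n/\log(2+x)\rfloor$. This is at least one for large $C_1$. By (5),
$$r\log\frac e{1-s_0}\ge\frac{cC_1\log n}{1+\log C_1}\ge3\log n$$
when $C_1$ is large. Also $\mu_0\ge48\log n$ when $C_*$ is large. The error is then at most $4n^{-3}$. ∎

### S2 Proofs of Propositions 2 and 3

**Proof of Proposition 2.** Fix a small constant $\eta>0$. We first construct a private symmetric $\hat\Omega$ with $\|\hat\Omega-\Omega\|\le\eta d$ with high probability. The class $\mathcal R$ is contained in the convex set
$$\mathcal C=\{X=X^\top:\ 0\le X_{ij}\le C_0d/n,\ \|X\|_*\le KC_0d\}.$$
By the matrix Bernstein inequality (Tropp, 2012), a graph $A'\sim\mathbb P_{q\Omega}$ with $qd\ge\log n$ satisfies $\|A'/q-\Omega\|\le C\sqrt{d\log n/q}$ with high probability.

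*Case $\delta>0$.* Keep each input edge with probability $\varepsilon/4$. This gives $A'\sim\mathbb P_{q\Omega}$ with $q=\varepsilon/8$. Let $\hat X=\Pi(A'/q)$, where $\Pi$ is the Frobenius projection onto $\mathcal C$. Projections onto convex sets satisfy
$$\|\Pi X-\Pi X'\|_F^2\le\langle X-X',\Pi X-\Pi X'\rangle.$$
This has two consequences. First, $\|\hat X-\Omega\|_F^2\le2KC_0d\,\|A'/q-\Omega\|$. Second, changing one edge of $A'$ changes $\hat X$ by at most $\sqrt{2C_0d/(qn)}$ in Frobenius norm.

Obtain $\hat\Omega$ by applying the $(1/2,\delta)$ Gaussian mechanism to the upper triangle of $\hat X$. The noise has spectral norm at most $C\sqrt{d\log(1/\delta)/\varepsilon}$ with high probability. The total error is at most $\eta d$ for large $C_*$. Subsampling at rate $p$ turns $(\varepsilon_0,\delta)$-DP into $(\log(1+p(e^{\varepsilon_0}-1)),p\delta)$-DP (Balle et al., 2018). Hence $\hat\Omega$ is $(\varepsilon/4,\delta)$-DP.

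*Case $\delta=0$.* The class $\mathcal R$ consists of rank-$K$ matrices of Frobenius norm at most $C_0d$. It therefore has an internal Frobenius net of radius $\eta d/2$ and size $e^{Cn}$. Given the input $A\sim\mathbb P_{\Omega/2}$, apply the exponential mechanism on this net, with budget $\varepsilon/4$ and score
$$4\langle A,X\rangle-\|X\|_F^2=\|\Omega\|_F^2-\|X-\Omega\|_F^2+2\langle2A-\Omega,X\rangle.$$
The sensitivity is at most $8C_0d/n$. With high probability, for large $C_*$,
$$\|\hat\Omega-\Omega\|_F^2\le\eta^2d^2/4+4KC_0d\,\|2A-\Omega\|+Cd/\varepsilon\le\eta^2d^2.$$

*Marks.* Let $\hat U$ contain the $K$ leading singular vectors of $\hat\Omega$. The Davis–Kahan theorem gives an orthogonal $O$ with $\|\hat U-UO\|_F\le C\eta\le1/4$. The identity $U=\Omega U(U^\top\Omega U)^{-1}$ shows that every row of $U$ has norm at most $C_0^2/\sqrt n$.

Let $\bar V$ be $\sqrt n\hat U/(2C_0^2)$ with entries clipped to $[-1/2,1/2]$. Clipping cannot increase the distance to $\sqrt nUO/(2C_0^2)$, so $\sigma_K(U^\top\bar V)\ge3\sqrt n/(8C_0^2)$. Round the entries independently to signs with mean $\bar V$. Then $E\|U^\top(V-\bar V)\|_F^2\le K^2$, and each node receives each mark with probability at least $4^{-K}$. Thus $V$ is good with high probability. ∎

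**Proof of Proposition 3.** Split the edges by fair coins into $A^{(1)}$ and $A^{(2)}$. Compute $V$ from $A^{(1)}$. Release $A^{(2)}V$ with independent $\mathrm{Lap}(8K/\varepsilon)$ noise. Its $\ell_1$ sensitivity is $2K$, so the total budget is $(\varepsilon/2,\delta)$.

Condition on $A^{(1)}$ and $V$. With high probability, $V$ is good and all degrees of $A^{(1)}$ are at most $Cd$. The edges of $A^{(2)}$ are conditionally independent. Their probabilities are zero on $A^{(1)}$ and $(1+O(d/n))\Omega_{ij}/2$ on other pairs. Bernstein's inequality and the Laplace tail bound show that, with high probability, every released row is within
$$C\big(\sqrt{d\log n}+\log n/\varepsilon+d^2/n\big)\le\big(CC_*^{-1/2}+o(1)\big)d$$
of the corresponding row of $W=\Omega V/2$.

Since $W=\Omega UU^\top V/2$, its rows have norms between $cd$ and $Cd$, and $\sigma_K(W)\ge cd\sqrt n$. Rows in the same community are positive multiples of one unit vector. Hence $W=W_1W_2$, where the rows of $W_2$ are these $K$ unit vectors and $\|W_1\|\le Cd\sqrt n$. It follows that $\sigma_K(W_2)\ge c$, so the unit vectors are separated by a constant $c'$.

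For large $C_*$, each normalized released row is within $c'/5$ of its community's vector. Join two nodes when their normalized rows are within $c'/2$. The connected components are then the communities. If there are not exactly $K$ components, return a fixed labeling. ∎

### S3 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Step 1 costs $(\varepsilon/2,\delta)$. Fix its output. Adding an edge changes one count $m_{ab}$ by one, so Step 2 costs $\varepsilon/10$.

Fix also $\tilde m$, and use the same $N_{ab}$ for both graphs. The new edge adds two entries to the lists. Couple the shuffles by inserting these entries at uniform positions. Each insertion changes the retained prefix by at most one addition and one deletion. Thus $Y$ changes by at most four in $\ell_1$, and Steps 3–4 cost $4\varepsilon/10$. The remaining steps are post-processing. ∎

Let $\mathbb M_\Omega$ be the law of the multigraph with independent $\mathrm{Poi}(\Omega_{ij}/2)$ arcs for all ordered pairs $(i,j)$, including $i=j$. Its collapse has edge probabilities $1-e^{-\Omega_{ij}}$. Its undirected version, conditioned to be simple, has independent edges with probabilities $\Omega_{ij}/(1+\Omega_{ij})$. Call the latter law $\mathbb P^\circ_\Omega$.

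The relative entropy between $\mathrm{Bernoulli}(p+O(p^2))$ and $\mathrm{Bernoulli}(p)$ is $O(p^3)$. Pinsker's inequality therefore gives the following standard comparison (see Janson, 2010), for every $s\le1$:
$$\mathrm{TV}(\text{collapse of }\mathbb M_{s\Omega},\mathbb P_{s\Omega})+\mathrm{TV}(\mathbb P^\circ_\Omega,\mathbb P_\Omega)\le C\sqrt{d^3/n}=o(1).\tag{6}$$

For $\Omega\in\mathcal D$, each community has size $n_a\ge n/C_0^4$. Indeed, deleting its rows lowers the rank, so $\sigma_K(\Omega)\le C_0d\sqrt{n_a/n}$. Let $D_{ib}$ be the degree of node $i$ into the true community $b$, with loops counted twice.

**Lemma S2.** *Under Assumption 1 and for $\Omega\in\mathcal D$, the laws of $(D_{ib})$ under $\mathbb P_\Omega$ and $\mathbb M_\Omega$ are within $o(1)$ in total variation.*

*Proof.* By (6), we may replace $\mathbb P_\Omega$ by $\mathbb P^\circ_\Omega$. Distinct blocks are independent, so it suffices to treat one block, with degree sequence $D$. The likelihood ratio of the two laws of $D$ is proportional to $\mathbb M_\Omega(\text{block is simple}\mid D)$. Given $D$, the block is a configuration model under $\mathbb M_\Omega$.

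Let $m$ be its number of edges and $D_{\max}$ its largest degree. Put $\nu=\sum_iD_i(D_i-1)/\sum_iD_i$. For a bipartite block, compute $\nu$ and $\nu'$ on its two sides. McKay (1985, 1984) shows that, when $D_{\max}^4=o(m)$, the probability of simplicity is
$$\exp\{-\nu/2-\nu^2/4+O(D_{\max}^4/m)\}\quad\text{or}\quad\exp\{-\nu\nu'/2+O(D_{\max}^4/m)\}$$
in the ordinary and bipartite cases, respectively.

Under both laws, $D_{\max}\le Cd$ and $m\ge cnd$ with high probability. The error terms are then $O(d^3/n)$. Let $\mu_i$ be the mean of $D_i$ under $\mathbb M_\Omega$. Under both laws, the numerator and denominator of $\nu$ have means $(1+O(d/n))\sum\mu_i^2$ and $(1+O(d/n))\sum\mu_i$. Their variances are $O(nd^3)$ and $O(nd)$ by the Efron–Stein inequality. Hence
$$\nu=\frac{\sum\mu_i^2}{\sum\mu_i}+O_P\big(d^2/n+\sqrt{d/n}\big),$$
and similarly for $\nu'$. The main term is $O(d)$ and the remainder is $o_P(1/d)$.

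Thus there is a set of degree sequences, of probability $1-o(1)$ under both laws, on which the likelihood ratio is a constant times $1+o(1)$. Summing over this set shows that the constant is $1+o(1)$. ∎

**Proof of Theorem 2.** By Proposition 3, we may replace the private labels by the true labels at a cost of $o(1)$. The algorithm then depends on the graph only through $(D_{ib})$. By Lemma S2, we may suppose that the input has law $\mathbb M_\Omega$.

The counts $m_{ab}$, $a\le b$, are now independent Poisson variables with means $\lambda_{ab}\asymp nd$. Given these counts, the shuffled lists $L_{ab}$ are independent. Each is an i.i.d. sample of size $k_{ab}m_{ab}$ from the law $\rho_a(i)\propto\theta_i$ on community $a$. Extend every list to an infinite i.i.d. sequence.

By Corollary 1, the $\tilde m_{ab}$ are jointly within $o(1)$ of independent $\mathrm{Poi}(s_0\lambda_{ab})$ variables. Hence the $T_{ab}$ are within $o(1)$ of independent $\mathrm{Poi}(s\lambda_{ab})$ variables. Since $s_0\lambda_{ab}\ge cn$, all these totals have relative fluctuations $O_P(n^{-1/2})=o_P(\xi)$. In particular, $N_{ab}\le k_{ab}m_{ab}$ with high probability.

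We may therefore compute $Y$ from the first $N_{ab}$ entries of the infinite sequences. Given $(m,\tilde m,T)$, the $Y_{ib}$ are then independent Poisson variables. With high probability their means are
$$(1+o(1))\sum_{j:\ell(j)=b}\Omega_{ij}\ge\frac d{2C_0^5}\ge\mu_0.$$
At a cost of $K/n$, Corollary 1 lets us replace the $Z_{ib}$ by independent $\mathrm{Poi}\big((1-\xi)k_{ab}\tilde m_{ab}\rho_a(i)\big)$ variables, where $a=\ell(i)$.

The lists $\tilde L_{ab}$ are then initial segments of independent i.i.d. sequences from $\rho_a$. They have length at least $k_{ab}T_{ab}$ with high probability. Up to an error $o(1)$, Step 5 thus creates $\mathrm{Poi}(s\lambda_{ab})$ independent edges from $\rho_a\otimes\rho_b$ in each block. This is the undirected version of $\mathbb M_{s\Omega}$, and (6) applies. The bound on $s$ follows from $\xi=o(1/d)$ and (2). ∎

### S4 Proof of Theorem 3

All constants in this section are absolute. By thinning the output, it suffices to treat $s=1/(1+cw)$. For any fixed $\kappa\in(0,1/2]$, (5) shows that a sufficiently small $c$ gives
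$$\varepsilon^2d\,\frac{1-s}s\,\log\frac e{1-s}\le\kappa\log n.\tag{7}$$
We choose $\kappa$ last. The assumptions and (7) imply, for large $n$,
$$\varepsilon\,\frac{1-s}s\le\kappa,\qquad sd\ge\tfrac12\log n,\qquad 1-s\ge n^{-1/10}.\tag{8}$$
The last inequality uses $w\ge1/(\varepsilon^2d)\ge n^{-1/11}$.

**Step 1: reduction to counts.** Fix communities whose sizes differ by at most one. Let $S$ be a set of $N=\lfloor n^{0.3}\rfloor$ nodes in community 1. Put
$$\Omega(t)_{ij}=\frac dn\,t_it_j\big(1+1\{\ell(i)=\ell(j)\}\big),\qquad t_j=1\ \text{ for } j\notin S.$$
If every $t_i\in[1/2,2]$, then $\Omega(t)\in\mathcal D$, since $C_0\ge8K$. For $i\in S$, write $\lambda_i=\sum_{j\notin S}\Omega(t)_{ij}=\mu t_i$. Here $\mu\in[d,2d]$.

Give the $\lambda_i$ independent Gamma priors with shape $\alpha=2\log n$ and rate $\beta=\alpha/\mu\le2\varepsilon$. A Chernoff bound shows that all $t_i\in[1/2,2]$ except with probability $2Ne^{-0.19\alpha}=o(1)$.

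Given $\lambda$, draw independent $Y_i\sim\mathrm{Poi}(\lambda_i)$ and build a graph as follows. Join each $i\in S$ to $Y_i$ independent choices from $S^c$, drawn with weights $1+1\{\ell(j)=1\}$. Draw the pairs inside $S$ and inside $S^c$ as under $t\equiv1$. For $t\in[1/2,2]^S$, this graph is within $C(N^2d/n+Nd^2/n)=o(1)$ of $\mathbb P_{\Omega(t)}$.

Apply $\mathcal A$, and let $Z_i$ count the output edges from $i$ to $S^c$. We call $\lambda\to Y\to Z$ the *private experiment*. Under the natural coupling, changing one $Y_i$ by one changes at most one edge. The kernel $Y\to Z$ is therefore $(\varepsilon,\delta)$-DP for such changes.

In the *ideal experiment*, draw $Z_i\sim\mathrm{Bin}(Y_i,s)$ independently instead. Given $\lambda$, these variables are independent $\mathrm{Poi}(s\lambda_i)$. They are within $CNd^2/n=o(1)$ of the corresponding counts under $\mathbb P_{s\Omega(t)}$. It therefore suffices to find an event in $(\lambda,Z)$ whose probabilities in the two experiments differ by $0.93-o(1)$.

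Define
$$b=\frac{1-s}{\beta+s},\qquad R_i=(\alpha+Y_i)-(1+b)(\alpha+Z_i),\qquad r=\Big\lceil\frac{c_1\log n}{\log(e/(1-s))}\Big\rceil,$$
where $c_1\le1/100$ is chosen in Step 4.

**Step 2: privacy forces large residuals.** Work in the private experiment. Put $m=\lceil r/\varepsilon\rceil$, $X=\#\{i:|R_i|\ge m\}$ and $k=Ne^{-12r}/50$. Consider the following sets of pairs $(y,z)$:
$$E_i=\{X\le k,\ |R_i|<m\},\qquad E_i'=\{X\le k+1,\ |R_i|\ge m\}.$$
If $(y,z)\in E_i$, then $(y+2me_i,z)\in E_i'$. The marginal law of $Y_i$ is negative binomial, with
$$\frac{P(Y_i=y+1)}{P(Y_i=y)}=\frac{\alpha+y}{(y+1)(1+\beta)}\ge e^{-\beta}.$$
Apply group privacy to the shift by $2me_i$, and sum over $y$. Since $m\varepsilon\le2r$,
$$P(E_i)\le e^{2m(\varepsilon+\beta)}P(E_i')+2me^{2m\varepsilon}\delta\le e^{12r}P(E_i')+o(1).$$
Now $\sum_iP(E_i)\ge(N-k)P(X\le k)$ and $\sum_iP(E_i')\le k+1$. Since $e^{12r}=o(N)$, we obtain $P(X\le k)\le0.03$ for large $n$. Hence
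$$P\big(\#\{i:|R_i|\ge r/\varepsilon\}\ge Ne^{-16r}\big)\ge0.97.\tag{9}$$

**Step 3: estimating functions of the residuals.** In both experiments, given $(Y,Z)$, the $\lambda_i$ are independent Gamma variables with shapes $\alpha+Y_i$ and rate $1+\beta$. Define
$$F_{u,i}=\exp\big\{(1+\beta)(1-e^{-u})\lambda_i-u(1+b)(\alpha+Z_i)\big\}.$$
For $|u|\le1/4$, the Gamma moment generating function gives
$$E[F_{u,i}\mid Y,Z]=e^{uR_i},\qquad E[F_{u,i}^2\mid Y,Z]=\frac{e^{2uR_i}}{\{1-(e^u-1)^2\}^{\alpha+Y_i}}\le e^{2uR_i+2u^2(\alpha+Y_i)}.\tag{10}$$

Put $W_i=(1+\beta)\lambda_i-(1+b)(\alpha+Z_i)$, and let $\Delta_n=C\sqrt{\mu\log n/s}$ for a large $C$. Then
$$R_i-W_i=(Y_i-\lambda_i)+\alpha(1-t_i),\qquad W_i=(1+b)\{\alpha(t_i-1)+s\lambda_i-Z_i\}.$$
Since $1+b\le1/s$, (8) and Poisson tail bounds give the following with high probability.

- In both experiments, $|R_i-W_i|\le\Delta_n$ and $\alpha+Y_i\le C\mu$ for all $i$.
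- In the ideal experiment, $|W_i|\le\Delta_n$ and $(1+b)(\alpha+Z_i)\le C\mu$ for all $i$.

Let $\mathcal G=\{\max_i|R_i|\le2\Delta_n,\ \max_i(\alpha+Y_i)\le C\mu\}$, which depends only on $(Y,Z)$. Choose
$$u_0=\min\big(\varepsilon/4,\ c_2\sqrt{s\log n/\mu}\big),$$
with $c_2$ so small that the second moment in (10) is at most $n^{0.02}$ on $\mathcal G$ whenever $|u|\le u_0$.

By the binomial theorem,
$$\psi(z):=\sinh^{2r}\Big(\frac{u_0z}{2r}\Big)=\sum_ja_je^{v_jz},\qquad |v_j|\le u_0,\quad\sum_j|a_j|=1.$$
Set $\bar\psi=N^{-1}\sum_i\psi(R_i)$ and $\bar H=N^{-1}\sum_{i,j}a_jF_{v_j,i}$. The statistic $\bar H$ depends only on $(\lambda,Z)$. By (10), it has conditional mean $\bar\psi$, and conditional variance at most $n^{0.02}/N$ on $\mathcal G$. In both experiments, therefore,
$$P\big(\mathcal G\cap\{|\bar H-\bar\psi|>n^{-0.13}\}\big)=o(1).\tag{11}$$

**Step 4: the test.** Put $\gamma=(u_0/\varepsilon)^{2r}e^{-18r}$. By (7), $s\log n/(\varepsilon^2\mu)\ge1-s$. Hence $\gamma\ge\{c_3(1-s)\}^r$ for a constant $c_3\le1/e$ that does not depend on $c_1$ or $\kappa$. Using (8) and taking $c_1$ small,
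$$\gamma\ge c_3\,n^{-1/10}\,n^{-c_1\log(1/c_3)}\ge c_3n^{-0.11}.\tag{12}$$
Our event is
$$\mathcal E=\Big\{\max_i|W_i|\le\Delta_n,\ \ \bar H\le\gamma/2\Big\}.$$

In the private experiment, (9) and $|\sinh z|\ge|z|$ give $\bar\psi\ge\gamma$ with probability at least $0.97$. Also $P(\mathcal E\setminus\mathcal G)=o(1)$. By (11) and (12), $P(\mathcal E)\le0.03+o(1)$.

Now consider the ideal experiment, and let $B=e^{13}$. Convexity of $\sinh$ on $[0,\infty)$ gives
$$\psi(z)\le\Big(\frac{u_0}{B\varepsilon}\Big)^{2r}e^{B\varepsilon|z|}.$$
Given $Z_i$, the variable $\lambda_i$ is Gamma with shape $\alpha+Z_i$ and rate $\beta+s$. Given both, $Y_i-Z_i\sim\mathrm{Poi}((1-s)\lambda_i)$. For $u=\pm B\varepsilon$, (8) gives $b|e^u-1|\le1/2$ when $\kappa$ is small. Thus
$$\log E[e^{uR_i}\mid Z_i]=(\alpha+Z_i)\{-ub-\log(1-b(e^u-1))\}\le C\varepsilon^2b(1+b)(\alpha+Z_i).$$
On $\{(1+b)(\alpha+Z_i)\le C\mu\}$, (7) bounds the right side by $C\kappa r/c_1$. This is at most $r$ for small $\kappa$. The expectation of $\psi(R_i)$ on this event is then at most
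$$2e^r\Big(\frac{u_0}{B\varepsilon}\Big)^{2r}\le\frac\gamma{100}.$$
Markov's inequality gives $\bar\psi\le\gamma/4$ with probability at least $0.96-o(1)$. The events $\mathcal G$ and $\{\max_i|W_i|\le\Delta_n\}$ hold with high probability. By (11) and (12), $P(\mathcal E)\ge0.96-o(1)$, as required. ∎

### S5 Proof of Theorem 4

**Privacy.** Couple the assignments of the common edges. One additional edge changes the pilot graph by at most one edge. For fixed $V$, it changes $Y$ by at most one in $\ell_1$. The pair $(V,Z)$ is thus $(\varepsilon/4+\varepsilon/10,\delta)$-DP, and the rest is post-processing.

**Step 1: the counts are nearly Poisson.** Put $\mu_{ia}=\frac14\sum_{j:v_j=a}\Omega_{ij}$. For good $V$, we have $\mu_{ia}\ge\mu_0$. Condition on the pilot graph, on $V$, and on the arcs leaving nodes $1,\dots,i-1$. The arcs $i\to j$ are then independent. Their probabilities are zero if $j=i$ or if $\{i,j\}$ is already known to be an edge. Otherwise they are $(1+O(d/n))\Omega_{ij}/4$.

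The counts $Y_{ia}$ are therefore conditionally independent over $a$, with means
$$\mu'_{ia}=\mu_{ia}+O\big((d+\deg_A(i))\,d/n\big).$$
Kontoyiannis et al. (2005, Theorem 1) show that a sum of independent $\mathrm{Bernoulli}(p_j)$ variables with mean $\mu'$ has relative entropy at most $\mu'^{-1}\sum_jp_j^3/(1-p_j)$ from $\mathrm{Poi}(\mu')$. Replacing the reference law by $\mathrm{Poi}(\mu)$ adds $\mu'\log(\mu'/\mu)-\mu'+\mu\le(\mu'-\mu)^2/\mu$.

The chain rule, convexity of relative entropy and $E\deg_A(i)^2\le Cd^2$ now give
$$E\Big[1\{V\text{ good}\}\ \mathrm{KL}\Big(\mathrm{law}(Y\mid V)\,\Big\|\,\bigotimes_{i,a}\mathrm{Poi}(\mu_{ia})\Big)\Big]\le\frac{Cd^3}n=o(1).$$
By Pinsker's inequality, Proposition 2 and Corollary 1, we may fix a good $V$ and suppose that the $Z_{ia}$ are independent $\mathrm{Poi}(s_0\mu_{ia})$ variables.

Put $\lambda=\frac{s_0}4\sum_{ij}\Omega_{ij}$. The five piles are then independent. Each contains a $\mathrm{Poi}(\lambda/5)$ number of i.i.d. copies of $(I,v_J)$. Moreover,
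$$\lambda\rho_i\ge cs_0d\ge cC_*\log n\qquad\text{for every }i.\tag{13}$$

**Step 2: the output law with unlimited tokens.** Since $V$ is good, $\|M^{-1}\|\le C$. The entry bounds on $\Omega$ and (3) give
$$f_{ij}:=u_i^\top M^{-1}u_j=\frac{\pi_{ij}}{\rho_i\rho_j}\in[C_0^{-4},C_0^4].$$
With high probability, $\|\hat M-M\|\le\lambda^{-0.4}$. Condition on such a pile 1. Then $\|\Gamma\|\le C$, and no clipping occurs when $L$ is large. The identity
$$M^{-1}-(2\Gamma-\Gamma M\Gamma)=(M^{-1}-\Gamma)M(M^{-1}-\Gamma)$$
shows that, uniformly in $i,j$,
$$f'_{ij}:=u_i^\top(2\Gamma-\Gamma M\Gamma)u_j=\big(1+O(\lambda^{-0.8})\big)f_{ij}.$$

Extend piles 3 and 5 to infinite i.i.d. sequences. Likewise, extend the marks of each node $i$ in pile 4 to an infinite i.i.d. sequence; these marks have mean $u_i$. For a proposal $(i,j)$, the three tokens in one toss are independent, even if $i=j$. Hence $EX=f'_{ij}$.

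The tosses are thus independent with bias $1/2-f'_{ij}/L\le1/2-\eta$, where $\eta=1/(2LC_0^4)$. The factory returns tails with probability $2f'_{ij}/L$. Accepted arcs are therefore i.i.d. from the law $\pi'_{ij}\propto\rho_i\rho_jf'_{ij}$.

Since $T\sim\mathrm{Poi}(\tau\lambda/5)$ is independent of these arcs, the arc counts are independent Poisson variables with means
$$\frac{\tau\lambda}5\pi'_{ij}=\big(1+O(\lambda^{-0.8})\big)\frac{s\Omega_{ij}}2.$$
Their relative entropy from $\mathbb M_{s\Omega}$ is $O(\lambda\cdot\lambda^{-1.6})=o(1)$. By (6), their collapse is within $o(1)$ of $\mathbb P_{s\Omega}$.

**Step 3: the tokens suffice.** Each proposal is accepted with probability at least $2\eta$. With high probability, the first $m=\lceil\tau\lambda/\eta\rceil$ proposals therefore contain $T$ acceptances.

Let $R_t$ be the number of tosses used by the $t$th proposal $(i_t,j_t)$. The triples $(i_t,j_t,R_t)$ are i.i.d. The uniform tail bound for the factory gives a constant $\beta>0$ with $E[e^{2\beta R_t}\mid i_t,j_t]\le2$. The number of marks requested from node $i$ is at most
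$$N_i=\sum_{t\le m}2R_t\,1\{i\in\{i_t,j_t\}\},$$
and $Ee^{\beta N_i}\le(1+2\rho_i)^m$. For a sufficiently small constant $\tau$,
$$P(N_i>\lambda\rho_i/10)\le\exp(2m\rho_i-\beta\lambda\rho_i/10)\le\exp(-\beta\lambda\rho_i/20).$$
Pile 4 contains at least $\lambda\rho_i/10$ marks of node $i$, except with probability $e^{-\lambda\rho_i/40}$. The constants $\beta$ and $\tau$ do not depend on $C_*$, so (13) allows a union bound over all nodes.

Piles 3 and 5 must supply at most $2m$ and $\sum_{t\le m}R_t$ tokens. For small $\tau$, both numbers are below $\lambda/10$ with high probability, while both piles are larger than this. The finite and unlimited procedures therefore agree with high probability.

**Running time.** Abort if a call to the factory uses more than $C\log n$ tosses. For a large $C$, this has probability $o(1)$. The explicit decision tables of Nacu and Peres (2005) up to this depth can be built in polynomial time. All other steps run in polynomial time when $\delta>0$. ∎

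## References

Awan, J. and Cai, Z. (2020). One step to efficient synthetic data. arXiv:2006.02397.

Balle, B., Barthe, G. and Gaboardi, M. (2018). Privacy amplification by subsampling: Tight analyses via couplings and divergences. *NeurIPS*.

Chen, H., Cohen-Addad, V., d'Orsi, T., Epasto, A., Imola, J., Steurer, D. and Tiegel, S. (2023). Private estimation algorithms for stochastic block models and mixture models. arXiv:2301.04822.

Chen, H., Sridharan, D. N. and Steurer, D. (2026). Pure privacy for structured problems in polynomial time. arXiv:2612.34609.

Cheu, A. and Nayak, D. (2024). Differentially private multi-sampling from distributions. arXiv:2412.10512.

Cohen-Addad, V., Epasto, A., Kaplan, H., Komlós, H. and Lattanzi, S. (2026). An efficient private algorithm for community detection. arXiv:2606.14540.

Cormode, G. and Bharadwaj, A. (2022). Sample-and-threshold differential privacy: Histograms and applications. *AISTATS*.

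Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9, 211–407.

Eliáš, M. et al. (2026). Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670.

Fan, C., Liu, J., Peng, P., Xu, H. and Zou, Z. (2026). Private approximation of graph spectra and cuts via spectral amplifiers. arXiv:2607.18846.

Ghazi, B., Hu, X., Kumar, R. and Manurangsi, P. (2023). On differentially private sampling from Gaussian and product distributions. *NeurIPS*.

Hehir, J., Slavković, A. and Niu, X. (2022). Consistent spectral clustering of network block models under local differential privacy. *Journal of Privacy and Confidentiality* 12(2).

Janson, S. (2010). Asymptotic equivalence and contiguity of some random graphs. *Random Structures & Algorithms* 36, 26–45.

Karrer, B. and Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. *Physical Review E* 83, 016107.

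Karwa, V. and Slavković, A. (2016). Inference using noisy degrees: Differentially private β-model and synthetic graphs. *Annals of Statistics* 44, 87–112.

Kontoyiannis, I., Harremoës, P. and Johnson, O. (2005). Entropy and the law of small numbers. *IEEE Transactions on Information Theory* 51, 466–472.

Liu, C. and Meng, B. (2026). Tight bounds for differentially private cut release. arXiv:2611.19538.

McKay, B. D. (1984). Asymptotics for 0-1 matrices with prescribed line sums. In *Enumeration and Design*, 225–238. Academic Press.

McKay, B. D. (1985). Asymptotics for symmetric 0-1 matrices with prescribed row sums. *Ars Combinatoria* 19A, 15–25.

Mohamed, M. S., Nguyen, D., Vullikanti, A. and Tandon, R. (2022). Differentially private community detection for stochastic block models. *ICML*.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability* 15, 93–115.

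Raskhodnikova, S., Sivakumar, S., Smith, A. and Swanberg, M. (2021). Differentially private sampling from distributions. *NeurIPS*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.

Wang, W. and Shen, T. (2026). NetPTR: Optimal differentially private spectral community detection on sparse networks. arXiv preprint, June 2026.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62, 3702–3720.

Yuan, Q. et al. (2023). PrivGraph: Differentially private graph data publication by exploiting community information. *USENIX Security*.

Zare Moayedi, R., Yassaee, M. H. and Ebrahimi, J. B. (2026). Optimal private Gaussian multi-sampling. arXiv:2611.30146.
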